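# Testing $k$-Linearity over Every Finite Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear function $\mathbb F_q^n\to\mathbb F_q$ is *$k$-linear* if exactly $k$ of its coefficients are nonzero. For $q=2$ and $k\le n/2$, Blais and Kane showed that testing this property takes at least $k-O(k^{2/3})$ queries. We prove a lower bound of $k-O(\log k)$ for every fixed $q$ and all $k\le(1-1/q)n$. The leading constant is the best one that holds over all fields. At $k=(1-1/q)n$, the fraction of queries that a tester can save over learning the function is asymptotically at most $1/q$. It is at least $1/(2q-1)$ for even $q$, and at least $10^{-3}q^{-4}$ for every $q$.

The lower bound comes from a sharp threshold for affine subspaces: one of dimension $n/q+t$ has at most an $O(t^{-1/2})$ fraction of its points in any Hamming layer. This extends a theorem of Linial and Samorodnitsky to all finite fields. We also show that the correct error term in the geometric lemma of Blais and Kane is $\Theta(\sqrt n)$.

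## 1 Introduction

How much cheaper is it to count the nonzero coefficients of a linear function than to find them? Let $\mathbb F=\mathbb F_q$. For $a\in\mathbb F^n$, the function $f_a(x)=a\cdot x$ is *$k$-linear* when the Hamming weight $|a|$ equals $k$. A *tester* for $k$-linearity is a randomized algorithm with query access to a function $f:\mathbb F^n\to\mathbb F$. With probability at least $\frac23$, it must accept if $f$ is $k$-linear, and reject if $f$ differs from each $k$-linear function on at least an $\epsilon$ fraction of the inputs. Throughout, $q$ and $0<\epsilon\le\frac12$ are fixed, and implied constants may depend on them.

Reading all $n$ coefficients and checking them at a few random points gives a tester with $n+O(1)$ queries. We ask how much of this cost can be avoided. Our main interest is the *central case* $k=(1-1/q)n$, the typical weight of a linear function.

**Previous work.** Over $\mathbb F_2$, lower bounds for this problem were given by Fischer et al. [7] and Goldreich [8], and an $\Omega(k)$ bound for $k\le n/2$ by Blais, Brody, and Matulef [3]. Sağlam [15] obtained $\Omega(k\log k)$ when $k$ is at most a small multiple of $\sqrt n$. Arora et al. [2] study the problem over the reals.

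The closest work to ours is that of Blais and Kane [4], who studied the leading constant over $\mathbb F_2$. For $k\le n/2$, they proved that distinguishing $k$-linear from $(k+2)$-linear functions needs $k-O(k^{2/3})$ queries, and $2k-O(1)$ non-adaptive queries. In the central case they solved this distinguishing problem with $n/2+O(1)$ queries, and the testing problem with $\frac23n+O(\sqrt n)$.

Their lower bound analyzes the weights in an affine subspace of dimension above $n/2$. The same threshold appears in the work of Linial and Samorodnitsky [13]. Answering a question of Ben-Or, they showed that a binary linear code of fixed rate above $\frac12$ has an $O(n^{-1/2})$ fraction of its words at any one weight. See also Potapov [14]. The argument of [4] needs the free coordinates of the subspace to outnumber the others, so it stops at $n/2$ queries. For $q\ge3$, this falls short of the central value of $k$.

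**Our results.** We show that about $k$ queries are needed over every finite field.

**Theorem 1.** *For $2\le k\le(1-1/q)n$, testing $k$-linearity requires $k-O(\log k)$ queries. The bound holds even for distinguishing $k$-linear from $(k+\ell)$-linear functions, for an integer $\ell\ge1$ that depends only on $q$. When $q=2$ one can take $\ell=2$.*

Thus the binary distinguishing problem of [4] is determined up to an additive $O(\log n)$ in the central case. The non-adaptive bound of [4] also extends, with a logarithmic error term.

**Theorem 2.** *For $2\le k\le(1-1/q)n$, non-adaptive testers for $k$-linearity require $\frac q{q-1}k-O(\log k)$ queries.*

In the other direction, we give two adaptive testers.

**Theorem 3.** *Let $q$ divide $n$ and let $k=(1-1/q)n$. If $q$ is even, then $k$-linearity can be tested with*
$$\Big(1-\frac1{2q-1}\Big)n+O\big(\sqrt{n\log n}\big)=\Big(1+\frac1{2q-1}+o(1)\Big)k$$
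*queries. For every $q$, it can be tested with $(1-10^{-3}q^{-4})n+O(1)$ queries.*

For the central case, these theorems have three consequences.

1. *Adaptivity helps over every field.* Adaptive testers beat learning by a constant factor, and non-adaptive testers do not.
2. *Over large fields, testing is almost as hard as learning.* The fraction of queries saved is asymptotically between $10^{-3}q^{-4}$ and $1/q$. For even $q$ it is between $1/(2q-1)$ and $1/q$.
3. *The ternary problem is harder than its quadratic part.* Over $\mathbb F_3$, the weight modulo 3 can be found with $n/2+O(1)$ queries (Remark 1), while testing needs $\frac23n-O(\log n)$.

We do not determine the exact leading constant for any single field.

**Implications.** For an affine subspace $V\subseteq\mathbb F^n$, let $P_V(j)$ be the fraction of its points of weight $j$. The following corollaries are proved in Appendix B.

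**Corollary 1.** *If $\dim V\ge n/q+t$ with $t\ge1$, then for all $j$, with $\ell$ as in Theorem 1,*
$$P_V(j)=O(t^{-1/2})\qquad\text{and}\qquad|P_V(j)-P_V(j+\ell)|=O(1/t).$$
*The threshold $n/q$ and both rates of decay are optimal.*

Let $W_j$ be the set of vectors of weight $j$. Lemma 1 of [4] states that, for even $n$, an affine subspace $V\subseteq\mathbb F_2^n$ of codimension $d\le n/2-Cn^{2/3}$ satisfies
$$\left|\frac{|V\cap W_{n/2-1}|}{|W_{n/2-1}|}-\frac{|V\cap W_{n/2+1}|}{|W_{n/2+1}|}\right|\le\frac{2^{-d}}{36}.\tag{1}$$

**Corollary 2.** *There are $C,c>0$ such that, for large even $n$, inequality (1) holds whenever $d\le n/2-C\sqrt n$, and fails for some $V$ with $d\le n/2-c\sqrt n$.*

Ward [16] proved that a linear code whose weights are divisible by an integer $M$ coprime to $q$ is an $M$-fold repetition, apart from zero coordinates. Its dimension is therefore at most $n/M$. We find the dimension above which the weights modulo a prime must be nearly uniform.

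**Corollary 3.** *Fix a prime $M$ not dividing $q$. If $\dim V\ge n/\min\{M,q\}+t$ with $t\ge1$, then the weight modulo $M$ of a random point of $V$ is within total variation distance $O(2^{-\Omega(t)})$ of uniform. The threshold $n/\min\{M,q\}$ is optimal.*

Finally, at positive rate, every obstruction to the bounds of Corollary 1 (for a suitable period) involves a relation among at most four coordinates.

**Corollary 4.** *Fix $\gamma>0$. There is $\ell'=\ell'(q,\gamma)\ge1$ with the following property. If $\dim V\ge\gamma n$ and every four coordinates of a random point of $V$ are independent and uniform, then $P_V(j)=O(n^{-1/2})$ and $|P_V(j)-P_V(j+\ell')|=O(1/n)$ for all $j$. In the central case, a tester whose queries never span a nonzero vector of weight at most 4 must make $n-o(n)$ queries.*

**Our techniques.** Write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$, let $\|x\|$ be the distance from $x$ to the nearest integer, and put $\varphi_V(\theta)=\mathbf E_{a\in V}[\mathbf e(\theta|a|)]$. Our main technical result is the following.

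**Lemma 1.** *For every $q$ there are an integer $\ell\ge1$ and a constant $c>0$ such that every affine subspace $V\subseteq\mathbb F^n$ of dimension at least $n/q+t$, with $t\ge0$, satisfies*
$$|\varphi_V(\theta)|\le2\exp\big(-ct\|\ell\theta\|^2\big)\qquad\text{for all real }\theta.$$
*When $q=2$ one can take $\ell=2$.*

The proof rests on a decomposition of families of vectors (Lemma 3). After fixing some coordinates, we find $\Omega(t)$ independent groups, each with fewer than $q$ coordinates and one free parameter. The other coordinates split into a bounded number of parts. Each part is removed by one application of the Cauchy–Schwarz inequality, as in the work of Gowers [9] and Green and Tao [10]. What remains is a product over the groups, and no group is large enough to have constant weight.

## 2 Preliminaries

**Rank.** Let $(L_j)_{j\in E}$ be a finite family of vectors. For $X,A\subseteq E$, let $\operatorname{rk}(X)$ be the dimension of the span of $\{L_j:j\in X\}$, and put $\operatorname{rk}(X\mid A)=\operatorname{rk}(X\cup A)-\operatorname{rk}(A)$. We call $X$ *independent modulo $A$* if $\operatorname{rk}(X\mid A)=|X|$.

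Edmonds' theorem [6] says that a finite family of vectors can be partitioned into $\sigma$ independent sets, possibly empty, if and only if $|X|\le\sigma\operatorname{rk}(X)$ for every subfamily $X$. We combine it with a closure operation like the one used for Hrushovski's predimensions [12].

**Fact 4.** *Let $T\subseteq E$ and let $\sigma\ge1$ be an integer. There is a set $A$ with $T\subseteq A\subseteq E$ such that $\operatorname{rk}(A)\le\operatorname{rk}(T)+|A|/\sigma$ and $E\setminus A$ can be partitioned into $\sigma$ sets, each independent modulo $A$.*

*Proof.* Choose $A\supseteq T$ maximizing $|A|-\sigma\operatorname{rk}(A)$. Comparing $A$ with $T$ gives the rank bound. Comparing $A$ with $A\cup X$ gives $|X|\le\sigma\operatorname{rk}(X\mid A)$ for all $X\subseteq E\setminus A$. Apply Edmonds' theorem modulo the span of $A$. $\square$

**Fourier analysis.** For a summable sequence $p:\mathbb Z\to\mathbb C$, put $\hat p(\theta)=\sum_jp(j)\mathbf e(j\theta)$. We use a variant of Bernstein's inequality, proved in Appendix A.

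**Lemma 2.** *Let $p:\mathbb Z\to[0,\Lambda]$ have finite support. Suppose that $|\hat p(\theta)|\le2\exp(-\lambda\|\ell\theta\|^2)$ for all $\theta$, where $\lambda\ge0$ and $\ell\ge1$ is an integer. Then for all $j$ and all $0<\eta<\frac14$,*
$$|p(j+\ell)-p(j)|\le O(\eta\Lambda)+4\exp(-\lambda\eta^2).$$

**Property testing.** Run a $d$-query algorithm on $f_a$. Once its coins are fixed, its transcripts partition the vectors $a$ into affine subspaces of dimension at least $n-d$, which we call *leaves*. For uniform $a\in\mathbb F^n$, define
$$\beta(j)=\Pr[|a|=j],\qquad p(j)=\Pr[|a|=j\text{ and the algorithm accepts}].$$
A random $j$-linear function is accepted with probability $p(j)/\beta(j)$. If $V$ is the random leaf containing $a$, then
$$|\hat p(\theta)|\le\mathbf E\,|\varphi_V(\theta)|.\tag{2}$$
We have $p(j)\le\beta(j)=O(n^{-1/2})$ for all $j$. When $j=(1-1/q)n+O(1)$, we also have $\beta(j)=\Theta(n^{-1/2})$ and $\beta(j+1)/\beta(j)=1+O(1/n)$.

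## 3 Proof of the Adaptive Lower Bound

*Proof (of Theorem 1).* We may assume that $k$ is large. Setting surplus coefficients to zero, we may also assume that $n=\lceil kq/(q-1)\rceil$. Distinct linear functions differ on at least half of the inputs, so a tester distinguishes $k$-linear from $(k+\ell)$-linear functions.

Consider an algorithm with at most $k-t$ queries. Its leaves have dimension at least $n-k+t\ge n/q+t$. By Lemma 1 and (2), Lemma 2 applies with $\lambda=ct$ and $\Lambda=O(n^{-1/2})$. Hence
$$\left|\frac{p(k)}{\beta(k)}-\frac{p(k+\ell)}{\beta(k+\ell)}\right|=O\Big(\eta+\sqrt n\exp(-ct\eta^2)+\frac1n\Big).\tag{3}$$
Take $\eta$ to be a small constant, and then $t=C\log k$ with $C$ large. The difference in (3) is then below $\frac13$, so the algorithm fails to distinguish the two classes. $\square$

We now turn to the decomposition behind Lemma 1.

**Lemma 3.** *For every integer $b\ge2$ there is an integer $s\ge1$ with the following property. Let $(L_j)_{j\in E}$ satisfy $\operatorname{rk}(E)\ge|E|/b+t$, where $t\ge400b^2$. Then $E$ has a partition into sets $R,C_1,\dots,C_m,X_1,\dots,X_s$, with $m\ge t/(1600b^3)$, such that*

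*(a) for each $i$, we have $1\le|C_i|<b$, and modulo the span of $R$ the vectors in $C_i$ are nonzero and proportional to one another;*

*(b) for each $r$, we have $\operatorname{rk}(C_1\cup\dots\cup C_m\mid R\cup X_r)=m$.*

*The sets $R$ and $X_r$ may be empty.*

*Proof.* Define the *excess* of $X\subseteq E$ by $\operatorname{ex}(X)=\operatorname{rk}(X)-|X|/b$. This function is submodular.

Let $R_0$ minimize the excess. Delete $R_0$ and work modulo its span. The new excess of $X$ is $\operatorname{ex}(X\cup R_0)-\operatorname{ex}(R_0)$, which is nonnegative for every $X$ and at least $t$ for the whole remaining family. We can add $R_0$ to $R$ at the end. So we assume from now on that $\operatorname{ex}\ge0$.

*Step 1: an independent set that forces excess.* Put $\pi(X)=\min_{Y\supseteq X}\operatorname{ex}(Y)$. Then $\pi$ is nondecreasing, $\pi(\emptyset)=0$, and $\pi(E)\ge t$. Its values are multiples of $1/b$, and adding one element raises it by at most 1. It is submodular, because minimizers $Y,Y'$ for $X,X'$ satisfy
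$$\operatorname{ex}(Y)+\operatorname{ex}(Y')\ge\operatorname{ex}(Y\cup Y')+\operatorname{ex}(Y\cap Y')\ge\pi(X\cup X')+\pi(X\cap X').$$

Add the elements of $E$ one at a time, and let $B$ consist of those at which $\pi$ strictly increases. Then $|B|\ge t$. An element spanned by its predecessors can be added to their minimizer without raising its excess, so it does not increase $\pi$. Hence $B$ is independent. By submodularity, $\pi(T)\ge|T|/b$ for every $T\subseteq B$. That is,
$$\operatorname{ex}(Y)\ge|T|/b\qquad\text{whenever }T\subseteq B\text{ and }T\subseteq Y.\tag{4}$$

*Step 2: reduction to $O(|B|)$ elements.* Apply Fact 4 to $B$ with parameter $2b$. Call the resulting set $A_0$, and let $N=|A_0|$. Since $\operatorname{ex}(A_0)\ge0$, we have $N\le b\operatorname{rk}(A_0)\le b|B|+N/2$. Thus $N\le2b|B|$.

*Step 3: a sparse subset of $B$.* Set
$$\rho=\frac1{400b^2},\qquad\tau=\lfloor\rho|B|\rfloor,\qquad w=\Big\lceil\frac\tau{8b}\Big\rceil,\qquad\alpha=\frac\rho{32b^2}.$$
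Since $\rho|B|\ge1$, we have $\tau\ge\rho|B|/2$, and therefore $w\ge\tau/(8b)\ge\alpha N$. Choose an integer $\sigma\ge1/\alpha$, depending only on $b$, with $(3\sigma)^{2/\sigma}\le2^\alpha$.

A *frame* is a pair of sets $U\subseteq A_0$ and $\Pi\subseteq B$, each of size at most $N/\sigma$, such that $U$ and $B\setminus\Pi$ are disjoint and have independent union. A vector in the span of this union has a unique expansion in it. Its *support* is the set of elements of $B\setminus\Pi$ with nonzero coefficient.

A *witness* is a frame together with at most $w$ elements of $A_0$ in its span, whose supports cover at least $2w$ elements. A set $T\subseteq B$ *contains* the witness if it contains all these supports.

For $0<x\le N$, an $N$-element set has at most $(3N/x)^x$ subsets of size at most $x$. A random $\tau$-element subset of $B$ contains a given witness with probability at most $\rho^{2w}$. So the expected number of witnesses it contains is at most
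$$(3\sigma)^{2N/\sigma}\Big(\frac{3N\rho^2}w\Big)^w\le2^w(96b^2\rho)^w<1.$$
Fix a set $T\subseteq B$ of size $\tau$ that contains no witness.

*Step 4: the groups.* Apply Fact 4 to $T$ inside $A_0$, with parameter $\sigma$, to obtain a set $A$. Extend $T$ to a basis $T\sqcup U$ of $A$. Then $|U|\le N/\sigma\le\tau/(8b)$.

Now extend $T\sqcup U$, using elements of $B$, to a basis $U\sqcup(B\setminus\Pi)$ of $B\cup U$. This basis has at least $|B|$ elements, so $|\Pi|\le|U|$. Thus $(U,\Pi)$ is a frame, and every element of $A$ has its support inside $T$.

Start with $Z=\emptyset$. As long as some element of $A$ has two support elements outside $Z$, add those two to $Z$. If this happened $w$ times, $T$ would contain a witness. So the process ends with $|Z|\le2(w-1)\le\tau/(4b)$.

Each element of $A$ now has at most one support element outside $Z$. For $j\in T\setminus Z$, let the *group* of $j$ consist of the elements of $A$ whose support contains $j$. The groups are disjoint, and the group of $j$ contains $j$. By (4), the number of groups of size at least $b$ is at most
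$$|A|/b\le\operatorname{rk}(A)-\tau/b=\tau+|U|-\tau/b.$$
Let $C_1,\dots,C_m$ be the groups of size less than $b$, and let $T'\subseteq T$ be their index set. Then
$$m\ge\frac\tau b-|U|-|Z|\ge\frac\tau{2b}\ge\frac t{1600b^3}.$$

Put $R=A\setminus\bigcup_iC_i$. This set contains $U\cup(T\setminus T')$, and the supports of its elements avoid $T'$. So it has the same span as $U\cup(T\setminus T')$. This proves (a), and shows that $\operatorname{rk}(\bigcup_iC_i\mid R)=m$.

The two applications of Fact 4 partition $E\setminus A$ into $s=2b+\sigma$ sets $X_r$, each independent modulo $A$. The span of $X_r$ meets the span of $A$ only in zero, and (b) follows. $\square$

We apply Lemma 3 with $E=[n]$, where $L_j$ is the $j$th coordinate viewed as a linear form on the direction space $V-V$. Then $\operatorname{rk}(E)=\dim V$.

Choose $j_i\in C_i$ for each $i$. By (a), every $j\in C_i$ satisfies an identity
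$$a_j=\lambda_j(a_{j_i}-z_j)\qquad(a\in V),\tag{5}$$
where $\lambda_j\ne0$ is a constant and $z_j$ is an affine function of $a_R$. Define
$$g_i(y)=|\{j\in C_i:z_j=y\}|\qquad(y\in\mathbb F).$$
The function $g_i$ depends on $a_R$, and the number of zeros of $a$ in $C_i$ is $g_i(a_{j_i})$.

Write $\partial_hg(y)=g(y+h)-g(y)$, and put
$$\kappa(g,\theta)=\mathbf E_{y,h_1,\dots,h_s\in\mathbb F}\big[\mathbf e\big(\theta\,\partial_{h_1}\cdots\partial_{h_s}g(y)\big)\big].$$
Averaging first over $y$ and $h_1$ gives a squared absolute value, so $\kappa(g,\theta)\in[0,1]$.

**Lemma 4.** *In this setting, $|\varphi_V(\theta)|\le\mathbf E_{a\in V}\big[\prod_{i=1}^m\kappa(g_i,\theta)^{2^{-s}}\big]$.*

*Proof.* Fix $a_R$, and let $V'\subseteq V$ be the resulting affine subspace. Let $H_r$ consist of the vectors in $V-V$ that vanish on $R\cup X_r$. For any $G:V'\to\mathbb C$,
$$\big|\mathbf E_{a\in V'}G(a)\big|^2\le\mathbf E_{a\in V'}\big|\mathbf E_{h\in H_r}G(a+h)\big|^2=\mathbf E_{a\in V',\,h\in H_r}\big[G(a+h)\overline{G(a)}\big].$$
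Use this for $r=1,\dots,s$ in turn, with Jensen's inequality between the steps. We obtain
$$|\varphi_{V'}(\theta)|^{2^s}\le\mathbf E_{a\in V',\,h_1\in H_1,\dots,h_s\in H_s}\big[\mathbf e\big(\theta\,\partial_{h_1}\cdots\partial_{h_s}|a|\big)\big].$$

The difference operators commute, and $\partial_{h_r}$ annihilates the contribution of $R\cup X_r$ to $|a|$. Only the terms $-g_i(a_{j_i})$ survive. By (b), the projections of $a,h_1,\dots,h_s$ to the coordinates $j_1,\dots,j_m$ are uniform in $\mathbb F^m$, and they are independent. Since $\kappa$ is real, the right-hand side equals $\prod_i\kappa(g_i,\theta)$. Take $2^s$th roots and average over $a_R$. $\square$

*Proof (of Lemma 1).* Let $g:\mathbb F\to\{0,\dots,b-1\}$ be nonconstant. We have
$$\mathbf E_{h_1,\dots,h_s}\big[\partial_{h_1}\cdots\partial_{h_s}g(y)\big]=(-1)^s\big(g(y)-\mathbf E[g]\big).\tag{6}$$
So some $s$-fold difference of $g$ is an integer $D\ne0$, and $|D|\le2^sb$. Put $\ell=(2^sb)!$. Then $D$ divides $\ell$, so $\|\ell\theta\|\le\ell\|D\theta\|$. Hence
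$$1-\kappa(g,\theta)\ge q^{-s-1}(1-\cos2\pi D\theta)\ge8q^{-s-1}\ell^{-2}\|\ell\theta\|^2.\tag{7}$$
Let $m^*$ be the number of nonconstant functions among $g_1,\dots,g_m$. By Lemma 4, there is $c'=c'(b,q)>0$ with
$$|\varphi_V(\theta)|\le\mathbf E_{a\in V}\big[\exp(-c'm^*\|\ell\theta\|^2)\big].\tag{8}$$

Now take $b=q$. The $q$ values of $g_i$ are integers with sum $|C_i|\in[1,q-1]$, so $g_i$ is never constant. Thus $m^*=m\ge t/(1600q^3)$, which proves the lemma for $t\ge400q^2$. For smaller $t$, the claimed bound is at least 1 once $c$ is small enough. The choice $\ell=2$ for $q=2$ is justified at the end of Section 4. $\square$

## 4 The Non-Adaptive Bound

The leaves of a non-adaptive algorithm are the cosets of one subspace, so an average over cosets is enough.

**Lemma 5.** *If $U\subseteq\mathbb F^n$ is a linear subspace of dimension at least $t$, then*
$$\mathbf E_{a\in\mathbb F^n}|\varphi_{a+U}(\theta)|^2\le\exp(-t\|2\theta\|^2/q).$$

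*Proof.* Let $\nu(\xi)$, for $\xi\in\mathbb F$, be the squared absolute values of the Fourier coefficients of $y\mapsto\mathbf e(\theta\mathbf 1[y\ne0])$. They form a probability distribution, and $\nu(\xi)=4q^{-2}\sin^2\pi\theta$ for $\xi\ne0$. So $\nu(\xi)\le\sin^2\pi\theta$ for $\xi\ne0$, and $\nu(0)\le1-q^{-1}\sin^2\pi\theta$. Therefore
$$\max\nu\le1-q^{-1}\sin^2\pi\theta\cos^2\pi\theta\le1-\|2\theta\|^2/q.$$

Averaging $a\mapsto\mathbf e(\theta|a|)$ over the cosets of $U$ keeps exactly its Fourier coefficients in $U^\perp$. By Parseval's identity, the expectation in the lemma is $\nu^{\otimes n}(U^\perp)$. On $U^\perp$, some $\dim U$ coordinates are determined by the others, so this is at most $(\max\nu)^t$. $\square$

*Proof (of Theorem 2).* As before, assume that $n=\lceil kq/(q-1)\rceil$. For a non-adaptive algorithm with at most $n-t$ queries, (2), Lemma 5, and the Cauchy–Schwarz inequality give $|\hat p(\theta)|\le\exp(-t\|2\theta\|^2/(2q))$. So (3) holds with $\ell=2$, and the algorithm fails when $t=C\log k$ with $C$ large. $\square$

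*Proof (of Lemma 1 for $q=2$, with $\ell=2$).* As in [4], choose a set $I$ of $\dim V$ coordinates that parametrize $V$. The other $n-\dim V$ coordinates form an affine function of $a_I$. Its level sets are the cosets of a subspace $U\subseteq\mathbb F_2^I$ of dimension at least $2\dim V-n\ge2t$. The weight outside $I$ is constant on each coset, so Lemma 5 gives
$$|\varphi_V(\theta)|\le\mathbf E_{a\in\mathbb F_2^I}|\varphi_{a+U}(\theta)|\le\exp(-t\|2\theta\|^2/2).\qquad\square$$

## 5 Upper Bounds

We give two algorithms that compute $|a|$ exactly from queries to $f_a$. For uniform $a$, each stays within its budget in Theorem 3 with probability $1-O(1/n)$.

This suffices. Randomly permuting and rescaling the variables makes any vector of weight $k$ uniform on $W_k$. Since $\beta(k)=\Theta(n^{-1/2})$, the budget is then exceeded with probability $O(n^{-1/2})$, and we reject if that happens. Lemma 6 in Appendix A handles nonlinear inputs with $O(1)$ more queries.

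Both algorithms work with *blocks*. A block is a set of coordinates on which $a_j=y+s_j$, where the $s_j$ are known and $y$ is unknown. Its *profile* is $g(v)=|\{j:v+s_j=0\}|$, so it contains $g(y)$ zeros. We start with $n$ singleton blocks and use three operations.

- *Merge* two blocks by querying $c=y'-y$. The new profile is $g(v)+g'(v+c)$.
- *Resolve* a block by querying $y$, record its number of zeros, and remove it.
- *Drop* a block with constant profile. Its number of zeros is known without a query.

When no blocks remain, we know $|a|$. The number of queries made is $n$ minus the number of dropped blocks. For uniform $a$, the unknowns of the current blocks are independent and uniform given the transcript. In particular, each $c$ is uniform.

*Proof (of Theorem 3 for even $q$).* We extend the pairing strategy used over $\mathbb F_2$ in [1, 4, 11]. In stage $i=0,1,\dots$, every block has size $2^i$, and its profile is $(2^i/|W|)\mathbf 1_W$ for a proper additive subgroup $W$ of $\mathbb F$. Initially $W=\{0\}$.

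Pair up blocks with the same $W$, merge each pair, and resolve the $O(1)$ unpaired blocks. A merged block has subgroup $W$ if $c\in W$. Otherwise it has subgroup $W\cup(W+c)$, since the characteristic is 2. Drop the block if this subgroup is $\mathbb F$. There are $O(\log n)$ stages.

Give a block with $|W|=u$ the value $\Phi(u)=u/(2q-u)$. A dropped block has value 1. For $u\le q/2$,
$$\frac uq\,\Phi(u)+\Big(1-\frac uq\Big)\Phi(2u)=2\Phi(u).$$
So the total value of all current, resolved, and dropped blocks is a martingale. It starts at $n/(2q-1)$ and takes at most $n$ steps, each of size at most 2. By Azuma's inequality, it ends above $n/(2q-1)-O(\sqrt{n\log n})$ with probability at least $1-1/n$. The resolved blocks contribute $O(\log n)$, and the rest is the number of dropped blocks. $\square$

*Proof (of Theorem 3 for general $q$).* Let $\mu=144q^2$. Merge the coordinates into $G=\lfloor n/(q\mu)\rfloor$ blocks of size $q\mu$, and resolve the leftover coordinates. Shift the unknown of each block by a known random constant. The offsets $s_j$ are now independent and uniform. So the profiles are independent and multinomial, with law $P(g)$ proportional to $1/\prod_vg(v)!$.

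Write $g=\mu+h$, so that $\sum_vh(v)=0$, and call $g^*=\mu-h$ the *complement* of $g$. Set $P(g^*)=0$ if $g^*$ has a negative entry. We claim that
$$\sum_g\min\{P(g),P(g^*)\}\ge0.3.\tag{9}$$

Put $\Delta(g)=\sum_v\big(|h(v)|/\mu+|h(v)|^3/\mu^2\big)$. The binomial moment bounds $\mathbf E[h(v)^2]\le\mu$ and $\mathbf E[h(v)^4]\le4\mu^2$ give $\mathbf E[\Delta]\le3q/\sqrt\mu=\frac14$. So with probability at least $\frac12$ we have $\Delta(g)\le\frac12$, and then $|h(v)|\le\mu/2$ for all $v$. For an integer $1\le x\le\mu/2$,
$$\frac{(\mu+x)!}{(\mu-x)!}=\mu^{2x}\Big(1+\frac x\mu\Big)\prod_{i=1}^{x-1}\Big(1-\frac{i^2}{\mu^2}\Big).$$
The logarithm of this ratio is within $|x|/\mu+|x|^3/\mu^2$ of $2x\ln\mu$. By oddness, the same holds for $-\mu/2\le x\le0$. Summing over $x=h(v)$ gives $|\ln(P(g^*)/P(g))|\le\Delta(g)\le\frac12$. Thus the sum in (9) is at least $\frac12\exp(-\frac12)>0.3$.

There are $O(1)$ possible profiles. By (9) and the Chernoff bound, except with probability $O(1/n)$ we can form $0.15G-o(n)$ disjoint pairs of blocks with complementary profiles. Merge each pair. With probability $1/q$, independently for each pair, we get $c=0$ and the constant profile $2\mu$. Drop these blocks and resolve all the others. Except with probability $O(1/n)$, the number dropped is at least
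$$0.15G/q-o(n)=n/(960q^4)-o(n).\qquad\square$$

*Remark 1.* Over $\mathbb F_3$ we have $|a|\equiv a\cdot a\pmod3$. A direct sum of copies of the self-dual tetracode gives a subspace $U\subseteq U^\perp$ of dimension $n/2-O(1)$. With $n/2+O(1)$ queries we find $a_0$ such that $a-a_0\in U$. One more query gives $a_0\cdot a$, and then $a\cdot a=2a_0\cdot a-a_0\cdot a_0$. So for $q=3$, the gap $\ell$ in Theorem 1 must be a multiple of 3.

## References

1. L. Alonso, E. M. Reingold, and R. Schott. The average-case complexity of determining the majority. *SIAM J. Comput.*, 26(1):1–14, 1997.
2. V. Arora, A. Bhattacharyya, P. George John, and S. Sen. Testing sparse functions over the reals. arXiv:2603.28061, 2026.
3. E. Blais, J. Brody, and K. Matulef. Property testing lower bounds via communication complexity. In *Proc. CCC*, 2011.
4. E. Blais and D. Kane. Testing properties of linear functions. Manuscript. See also Tight bounds for testing $k$-linearity, in *Proc. APPROX/RANDOM*, 2012.
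5. M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 47:549–595, 1993.
6. J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*, 69B:67–72, 1965.
7. E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *J. Comput. Syst. Sci.*, 68(4):753–787, 2004.
8. O. Goldreich. On testing computability by small width OBDDs. In *Proc. APPROX/RANDOM*, 2010.
9. W. T. Gowers. A new proof of Szemerédi's theorem. *Geom. Funct. Anal.*, 11:465–588, 2001.
10. B. Green and T. Tao. Linear equations in primes. *Ann. of Math.*, 171:1753–1850, 2010.
11. T. Hayes, S. Kutin, and D. van Melkebeek. On the quantum black-box complexity of majority. arXiv:quant-ph/0109101, 2001.
12. E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic*, 62:147–166, 1993.
13. N. Linial and A. Samorodnitsky. Linear codes and character sums. *Combinatorica*, 22(4):497–522, 2002.
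14. V. N. Potapov. On weight spectrum of linear codes. arXiv:2107.14576, 2021.
15. M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. In *Proc. FOCS*, 2018.
16. H. N. Ward. Divisible codes. *Arch. Math.*, 36:485–494, 1981.

## A Two Auxiliary Lemmas

*Proof (of Lemma 2).* Put $u(i)=p(j+\ell i)$. Then $\hat u(\theta)$ is the average of $\mathbf e(-j\xi)\hat p(\xi)$ over the $\ell$ solutions of $\ell\xi=\theta$ in $\mathbb R/\mathbb Z$. So $|\hat u(\theta)|\le2\exp(-\lambda\|\theta\|^2)$.

Fix a Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. Put $K(i)=\eta\psi(\eta i)$. By Poisson summation, $0\le\hat K\le1$, and $\hat K(\theta)=1$ when $\|\theta\|\le\eta$. Fourier inversion gives $|u-u*K|\le2\exp(-\lambda\eta^2)$ everywhere. Finally,
$$|(u*K)(1)-(u*K)(0)|\le\Lambda\sum_i|K(i+1)-K(i)|\le\Lambda\eta\int|\psi'|.\qquad\square$$

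**Lemma 6.** *Suppose that a $d$-query algorithm accepts each $k$-linear function with probability at least $\frac23$ and never accepts any other linear function. Then $k$-linearity can be tested with $d+O(1)$ queries.*

*Proof.* We add checks that every linear function passes. Let $f$ be $\epsilon$-far from $k$-linear, and put $\epsilon'=\min\{\epsilon,\frac1{10}\}$. With $O(1)$ queries, the test of [5] rejects with probability $0.99$ any function that is $\epsilon'$-far from all additive maps. So assume that $f$ is at distance less than $\epsilon'$ from an additive map $L$, which cannot be $k$-linear. For each $v$, a random $x$ satisfies $L(v)=f(x+v)-f(x)$ with probability at least $\frac45$. We can therefore evaluate $L$ at $O(1)$ points, with any small constant error, using $O(1)$ queries.

Check that $L(cv)=cL(v)$ for all $c\in\mathbb F$, at a random point $v$. If $L$ is not $\mathbb F$-linear, then $v\mapsto L(cv)-cL(v)$ is a nonzero additive map for some $c$. The check then fails with probability at least $\frac12$.

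Run the given algorithm on $f$, and let $v_1,\dots,v_d$ be its queries. Check that $\sum_ic_if(v_i)=L(\sum_ic_iv_i)$ for random $c_1,\dots,c_d\in\mathbb F$. If $L$ is linear and some $f(v_i)\ne L(v_i)$, this check fails with probability at least $\frac12$. If $L$ is linear and all the answers agree with $L$, the algorithm rejects. Repeating each of the two checks $O(1)$ times completes the tester. $\square$

## B Proofs of Corollaries 1–4

*Proof (of Corollary 1).* By Fourier inversion,
$$P_V(j)\le\int_0^1|\varphi_V(\theta)|\,d\theta,\qquad|P_V(j)-P_V(j+\ell)|\le2\pi\int_0^1\|\ell\theta\|\,|\varphi_V(\theta)|\,d\theta.\tag{10}$$
The map $\theta\mapsto\ell\theta$ preserves measure on $\mathbb R/\mathbb Z$. So Lemma 1 bounds these integrals by $O(t^{-1/2})$ and $O(1/t)$.

For optimality, let $n=qu+w$. Let $V$ consist of $u$ independent blocks $(y+c)_{c\in\mathbb F}$, followed by $w$ free coordinates. Each block has exactly one zero. Thus $\dim V=n/q+(1-1/q)w$, and the weight is distributed as $(q-1)u+\operatorname{Bin}(w,1-1/q)$. It is constant when $w=0$. For large $w$, its largest probability is $\Theta(w^{-1/2})$. One standard deviation from the mean, probabilities at distance $\ell$ differ by $\Theta(1/w)$. $\square$

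*Proof (of Corollary 2).* The left-hand side of (1) equals
$$2^{-d}\,\Theta(\sqrt n)\,\big|P_V(n/2-1)-P_V(n/2+1)\big|.$$
The first claim follows from Corollary 1 with $\ell=2$ and $t=n/2-d$.

For the second, let $z$ be a large even integer and $w=z^2$. Let $V$ consist of $z$ zero coordinates, $w$ free coordinates, and $(n-w-z)/2$ independent pairs $(y,y+1)$. Then $d=n/2-(w-z)/2$, and
$$P_V(n/2\pm1)=2^{-w}\binom w{(w+z)/2\pm1}.$$
These two values differ by $\Theta(1/w)$. So (1) fails when $w$ is asymptotic to a sufficiently small multiple of $\sqrt n$. $\square$

*Proof (of Corollary 3).* We may assume that $t$ is large. Apply Lemma 3 with $b=\min\{M,q\}$. Each $g_i$ takes the value 0 and some value in $[1,M-1]$, so it is nonconstant modulo $M$. Since $q$ is invertible modulo $M$, identity (6) holds modulo $M$. It yields an $s$-fold difference $D\not\equiv0\pmod M$.

By the first inequality in (7), $\kappa(g_i,\theta)\le1-\Omega(1)$ for $\theta=1/M,\dots,(M-1)/M$. Lemma 4 gives $|\varphi_V(\theta)|\le2^{-\Omega(t)}$ at these points, which proves the bound. The $M$-fold repetition of $\mathbb F^{n/M}$ and the constant-weight subspace of dimension $n/q$ above show that the threshold is optimal. $\square$

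*Proof (of Corollary 4).* Assume that $n$ is large, and apply Lemma 3 with $b=\lceil2/\gamma\rceil$ and $t=\gamma n/2$. Then $m=\Omega(n)$. For uniform $a\in V$, put
$$Y_i=\sum_yg_i(y)^2-\frac{|C_i|^2}q=\sum_{j,j'\in C_i}\Big(\mathbf 1[z_j=z_{j'}]-\frac1q\Big).$$
We have $0\le Y_i\le b^2$, and $Y_i=0$ exactly when $g_i$ is constant.

By (5), $z_j=z_{j'}$ if and only if $a_j/\lambda_j=a_{j'}/\lambda_{j'}$. Four-wise independence therefore shows that the $Y_i$ are uncorrelated and that $\mathbf E[Y_i]=|C_i|(1-1/q)\ge\frac12$. By Chebyshev's inequality, $\sum_iY_i\ge m/4$ except with probability $O(1/n)$. On that event $m^*\ge m/(4b^2)$. With $\ell'=(2^sb)!$, inequality (8) gives
$$|\varphi_V(\theta)|\le\exp\big(-\Omega(n)\|\ell'\theta\|^2\big)+O(1/n).$$
Both estimates now follow from (10), with $\ell'$ in place of $\ell$.

Finally, consider an algorithm with at most $(1-\gamma)n$ queries that never span a nonzero vector of weight at most 4. All its leaves satisfy the hypotheses, so $|p(k)-p(k+\ell')|=O(1/n)$. In the central case, its acceptance probabilities on random $k$-linear and $(k+\ell')$-linear functions differ by $O(n^{-1/2})$. So it is not a tester when $n$ is large. This holds for every fixed $\gamma>0$, which proves the last claim. $\square$
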